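# Optimal Adaptive Virtual Inertia for a DC Bus with a Constant Power Load

Claude

*Autonomous unpublished manuscript*

**Abstract**—Virtual inertia is a software parameter and can be changed during a transient. We determine how much this freedom can do for a DC bus with one droop-controlled converter and one constant power load (CPL), assuming ideal inner loops and a fixed droop gain. We prove that one parameter-free law, which alternates between zero and infinite inertia, is optimal for the nonlinear model. Its region of attraction contains that of every constant or adaptive inertia design. Among trajectories that recover, it also minimizes the voltage range, the current range, and the peak rate of change of the bus voltage. This holds under a current limit that satisfies an explicit inequality, for a class of disturbances that includes all load steps from steady state. We also derive, for every load below the power transfer limit, the exact capacitance threshold for local stabilization by adaptive inertia. Relative to plain droop control, the threshold tends to $2\pi/(\pi+4)$ at light load and to $1/4$ at the transfer limit. The corresponding values for the best constant inertia are $1$ and $1/2$.

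## I. Introduction

A droop-controlled DC source lowers its voltage in proportion to its current. Virtual inertia slows this response, either through a low-pass filter or by emulating a machine [1], [2]. The added lag interacts with the negative incremental resistance of CPLs, which destabilizes a bus whose capacitance is too small [3].

Tu, Yu, and Lukic [1] solved the small-signal problem for one converter with constant inertia. They found the stability boundary and the filter bandwidth that needs the least capacitance. In their numerical example, this bandwidth also gave the largest region of attraction (ROA). They left the general large-signal question open. Lyapunov methods give guaranteed inner estimates of the ROA of DC grids [4]–[6], but an inner estimate cannot show that one design is better than all others.

Inertia need not be constant. For AC grids, Alipoor, Miura, and Ise [7] proposed using a large inertia while the frequency moves away from its steady state and a small one while it returns. Later work developed continuous adaptation laws [8], designs based on optimal control [9], [10], and adaptive inertia for AC/DC microgrids [11]. Kasis, Timotheou, and Polycarpou [12] gave conditions under which varying inertia preserves the stability of AC networks.

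Two questions therefore arise for the system in [1]. Among all ways of varying the inertia, which gives the largest ROA? How much capacitance remains necessary when the inertia is varied in the best possible way? To our knowledge, neither has been answered.

In this paper, we answer the second question for all loads below the transfer limit. We answer the first under a current limit satisfying (7), for the disturbances defined in Section II. The optimal law is a DC form of the alternating rule of [7], and it resembles the sign rules of semi-active vibration control [13]. Our contribution is the proof of its optimality and the resulting exact limit.

The proof compares trajectories with an extremal spiral, an idea familiar from planar switched systems [14]. The difficulty here is that the filter has memory. A competing law can accept a larger current peak, store the corresponding reference voltage, and use it in a later swing. We show that this never gives an advantage.

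Section II introduces the model and the law. Section III contains the two main theorems. Section IV turns them into a design procedure, Section V gives an example, and Section VI concludes.

## II. Representative DC System with Adaptive Virtual Inertia

We use the model of [1] with a time-varying bandwidth $\omega_f(t)\ge0$:

$$
\dot v_{\rm ref}=\omega_f(t)(v_d-v_{\rm ref}),\qquad L\dot i=v_{\rm ref}-v,\qquad C\dot v=i-\frac Pv. \tag{1}
$$

Here $v>0$ is the bus voltage and $v_d=V_n-Ki$ is the droop voltage. Machine emulation with variable virtual capacitance and fixed damping has the same form. We assume $0<P<V_n^2/(4K)$. The operating point is $v_{\rm ref}=v=V_e$, $i=I_e$, and we write

$$
V_e=\frac{V_n+\sqrt{V_n^2-4PK}}2,\qquad I_e=\frac P{V_e},\qquad R_e=\frac{V_e^2}P,\qquad g=\frac K{R_e}\in(0,1).
$$

For any locally integrable $\omega_f\ge0$, variation of constants shows that the filter takes weighted averages. Hence, for $0\le s\le t$,

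$$
\min\Big\{v_{\rm ref}(s),\min_{[s,t]}v_d\Big\}\le v_{\rm ref}(t)\le\max\Big\{v_{\rm ref}(s),\max_{[s,t]}v_d\Big\}. \tag{2}
$$

A trajectory is **admissible** if $v_{\rm ref}$ is measurable and satisfies (2), and the two circuit equations hold almost everywhere. This covers every rule for choosing the inertia, including rules with memory or full knowledge of the disturbance. It also covers zero inertia ($v_{\rm ref}=v_d$) and infinite inertia ($v_{\rm ref}$ held constant).

Fix a current limit $I_{\max}>I_e$. We use three further terms.

- A trajectory **recovers** if it exists for all $t\ge0$, keeps $i\le I_{\max}$, and converges to the operating point.
- A **disturbance state** is a state other than the operating point in which $v_{\rm ref}$ lies between $V_e$ and $v_d$, endpoints included. A load step from steady state gives $v_{\rm ref}=v_d$. A sudden perturbation of $i$ and $v$ gives $v_{\rm ref}=V_e$.
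- The **ROA** of a law is the set of disturbance states from which it recovers.

A *swing* is a maximal time interval on which $\dot v\ne0$.

**Alternating Law.** *Whenever $\dot v=0$, reset $v_{\rm ref}$ to $v_d$. During a swing that starts at $t_0$, set*

$$
v_{\rm ref}(t)=
\begin{cases}
\min\{v_{\rm ref}(t_0),\ \min_{[t_0,t]}v_d\},&\dot v>0,\\[2pt]
\max\{v_{\rm ref}(t_0),\ \max_{[t_0,t]}v_d\},&\dot v<0.
\end{cases} \tag{3}
$$

The law is admissible and uses no knowledge of $L$, $C$, or $P$. Running minima and maxima are Lipschitz in the supremum norm, so each swing is uniquely determined. After a reset, the converter has zero inertia until $v$ reaches $v_{\rm ref}$. The current peaks at that instant, and the reference is then held until the swing ends.

We measure time in units of $\sqrt{LC}$ and set

$$
Z=\sqrt{L/C},\quad k=K/Z,\quad x=v_{\rm ref}-V_e,\quad y=Z(i-I_e),\quad z=v-V_e.
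$$

The load is described by the increasing concave function

$$
h(z)=\frac{ZPz}{V_e(V_e+z)},\qquad \gamma(z)=h'(z)=\frac{ZP}{(V_e+z)^2},\qquad \gamma_0=\gamma(0)=\frac gk.
$$

With $w=\dot z$ and $d=v_d-V_e$, the circuit equations become

$$
\dot y=x-z,\qquad w=y+h(z),\qquad \dot w=x-z+\gamma(z)w, \tag{4}
$$

$$
d=-ky=kh(z)-kw. \tag{5}
$$

No linearization has been made.

## III. Stability Analysis

### A. Comparison of Swings

Let $T(\beta)=\arccos\beta/\sqrt{1-\beta^2}$ for $|\beta|<1$. Extend it by $T(1)=1$ and $T(\beta)=\operatorname{arcosh}\beta/\sqrt{\beta^2-1}$ for $\beta>1$. For $0\le\gamma<2$, define

$$
E(\gamma)=\exp\!\Big[\frac\gamma2\,T\Big(-\frac\gamma2\Big)\Big],\qquad J(\gamma)=\gamma+\frac1{E(\gamma)}. \tag{6}
$$

For $\gamma\ge2$, put $E(\gamma)=\infty$ and $J(\gamma)=\gamma$. The function $J$ is continuous, and the proof of Lemma 2 shows that it is nondecreasing.

Our condition on the current limit is

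$$
U:=V_n-KI_{\max}>0,\qquad kJ(\bar\gamma)<1,\quad\text{where }\bar\gamma=ZP/U^2. \tag{7}
$$

For example, (7) holds whenever $C<L/(4K^2)$ and $I_{\max}\le V_n/(2K)$, because $J(\gamma)\le\max\{2,\gamma\}$. For $g=0.05$, this allows a current limit of $10.5I_e$ and any capacitance below five times the droop requirement $L/(KR_e)$.

We assume (7) in this subsection and the next. It implies

$$
|kh(z)|<|z|\qquad(z\ne0) \tag{8}
$$

for all $z\ge U-V_e$, and also along every recovering trajectory. Indeed, (8) is equivalent to $v>KP/V_e$. Condition (7) gives $U^2>KP$. Hence $U>KP/V_e=V_n-V_e$, and so $KI_{\max}<V_e$. If a recovering trajectory goes below $V_e$, it attains its lowest voltage with $\dot v\ge0$. At that point $v\ge P/I_{\max}>KP/V_e$.

Changing the signs of $x,y,z$ and replacing $h(z)$ by $-h(-z)$ preserves (2), (4), (5), (8), and $\gamma>0$. We use this reflection to apply arguments about rising swings to falling swings.

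**Lemma 1.** *Regard two rising trajectories as functions of $z$. Suppose that $x_1-x_2\ge-\theta(w_1-w_2)$ for a constant $\theta$. If $w_1\ge w_2$ at one voltage, then $w_1\ge w_2$ at all higher voltages reached by both swings. The same holds with strict inequalities. In particular, the first swing gets at least as far as the second.*

*Proof.* By (4), $D=(w_1^2-w_2^2)/2$ satisfies

$$
\frac{dD}{dz}=x_1-x_2+\gamma(w_1-w_2)\ge\frac{2(\gamma-\theta)}{w_1+w_2}\,D. \tag{9}
$$

The coefficient of $D$ is integrable, because $\int dz/w_j$ is an elapsed time. Gronwall's inequality gives the result. ∎

For a constant $\xi$, we will also use

$$
Q_\xi=w^2+(z-\xi)^2,\qquad \dot Q_\xi=2w(x-\xi)+2\gamma w^2. \tag{10}
$$

Next we study what happens when the reference is held. Let $p$ and $c$ be nonzero and of the same sign, with $c\ge U-V_e$. The **hold arc** $H_p(c)$ is the swing with $x\equiv c$ that starts from

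$$
y=-c/k,\qquad z=\text{whichever of }p,c\text{ is closer to }0.
$$

By (8), it rises if $c<0$ and falls if $c>0$. Its initial speed $|w|$ is at least

$$
\rho(c):=|c/k-h(c)|>0.
$$

Let $S_p(c)$ be its final value of $z$. A falling arc either turns in finite time or tends to $v=0$. In the latter case we say that it collapses, and $S_p(c)=-V_e$.

A larger current peak allows a stronger reference to be held. The next lemma shows that the arc nevertheless travels at least as far.

**Lemma 2.** *Under (7), $S_p(c)$ and $c$ have opposite signs, and $|S_p(c)|$ is nondecreasing in $|c|$. If the arc does not collapse, then $|S_p(c)-c|\ge\rho(c)$.*

*Proof.* The last claim follows from (10) with $\xi=c$. We prove the others separately for the two directions.

*1) Rising arcs.* Here $\dot y=c-z$ and $h$ is bounded above. Thus $w$ vanishes at a finite time $t_h$, with $\dot w(t_h)<0$. It follows that $S=S_p(c)$ is continuous in $c$, and smooth for $c\ne p$.

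Let $\delta y,\delta z$ be the derivatives with respect to $c$ at fixed time. They satisfy $\delta\dot y=1-\delta z$ and $\delta\dot z=\delta y+\gamma\,\delta z$. Therefore $W=w\,\delta y-\dot y\,\delta z$ obeys

$$
\dot W=\gamma W+w,\qquad W(0)=-w(0)/k,\qquad W(t_h)=(S-c)S'(c).
$$

For the initial value, note that $\dot y(0)=0$ if $c>p$, and $\delta z(0)=0$ if $c<p$.

Put $\Gamma(t)=\int_0^t\gamma(z(s))\,ds$ and $\phi=e^{-\Gamma}w/w(0)$. Then

$$
e^{-\Gamma(t_h)}(S-c)S'(c)=w(0)\Big(\int_0^{t_h}\phi\,dt-\frac1k\Big). \tag{11}
$$

The function $\psi=-\dot\phi=e^{-\Gamma}(z-c)/w(0)$ is positive for $t>0$ and satisfies $\dot\psi=\phi-\gamma\psi$. Using $u=1-\phi\in[0,1]$ as the variable gives

$$
\frac{d}{du}\frac{\psi^2}2=1-u-\gamma\psi,\qquad \int_0^{t_h}\phi\,dt=\int_0^1\frac{1-u}{\psi}\,du.
$$

Along the arc, $z\ge c\ge U-V_e$, so $\gamma\le\bar\gamma$. Let $\bar\phi,\bar\psi$ solve the same equations with the constant $\bar\gamma$ and initial values $1,0$. At any $u$ where $\psi<\bar\psi$, the difference $\psi^2-\bar\psi^2$ is increasing. It starts nonnegative, so $\psi\ge\bar\psi$ throughout.

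Integrating $\ddot{\bar\phi}+\bar\gamma\dot{\bar\phi}+\bar\phi=0$ up to its first zero now gives

$$
\int_0^{t_h}\phi\,dt\le\int\bar\phi\,dt=\bar\gamma+\frac1{E(\bar\gamma)}=J(\bar\gamma).
$$

For $\bar\gamma<2$, that zero occurs at time $T(-\bar\gamma/2)$. Otherwise the integral extends to infinity. The same comparison between two constants shows that $J$ is nondecreasing.

By (7) and (11), $S$ is strictly decreasing in $c$. Since $S_p(c)>c$ for $c$ arbitrarily close to zero, $S_p(c)>0$ for all $c<0$ in the stated range.

*2) Falling arcs.* Put $\tilde y=y/c$, $\tilde z=z/c$, and $h_c(\tilde z)=h(c\tilde z)/c$. The scaled arc starts at $\tilde y=-1/k$, $\tilde z=\min\{p/c,1\}$, and satisfies

$$
\frac{d\tilde y}{d(-\tilde z)}=\frac{1-\tilde z}{-\tilde y-h_c(\tilde z)}\ge0. \tag{12}
$$

We include the limit $c=0$, for which $h_0(\tilde z)=\gamma_0\tilde z$. This linear arc starts at $\tilde z=1$ and ends at

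$$
\tilde z=1-(1/k-\gamma_0)E(\gamma_0)<0,
$$

because $kJ(\gamma_0)<1$. If $\gamma_0\ge2$, it never turns.

Let $0\le c<c'$, and suppose that the arc for $c$ passes $\tilde z=0$. At the voltage where the arc for $c'$ starts, we have $\tilde y_{c'}\le\tilde y_c$. Concavity and $h(0)=0$ give $h_{c'}\le h_c$. Scalar comparison in (12) therefore preserves $\tilde y_{c'}\le\tilde y_c$, and hence

$$
\tilde y_{c'}+h_{c'}\le\tilde y_c+h_c.
$$

Thus the scaled arc for $c'$ cannot turn before the one for $c$.

Taking $c=0$ shows that every falling arc passes zero, and that every falling arc collapses if $\gamma_0\ge2$. Now take $c>0$. If $H_p(c')$ turns, then $S_p(c')/c'\le S_p(c)/c<0$, so $S_p(c')\le S_p(c)$. If it collapses, the last inequality is immediate. ∎

### B. Large-Signal Optimality

**Theorem 1.** *Assume (7). If any admissible trajectory recovers from a disturbance state, then the alternating law recovers from that state. Moreover, for each $n$, every voltage crossed in the $n$th swing of the alternating law is crossed in the $n$th swing of the other trajectory, with at least the same $|\dot v|$. Consequently:*

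1. *The ROA of the alternating law is the union of the ROAs of all admissible laws.*
2. *Its ranges of $v$ and $i$ are contained in those of every recovering admissible trajectory from the same state, and its peak $|\dot v|$ is no larger.*

*Proof.* Unstarred variables refer to the given recovering trajectory, and starred variables to the alternating law.

The two first swings have the same direction. This is clear if $w(0)\ne0$. If $w(0)=0$ and $z(0)<0$, then $x(0)\ge d(0)>z(0)$ by (8), so both rise. The case $z(0)>0$ is its reflection.

We use induction on $n$ and reflect so that the $n$th swing rises. We claim that it ends at a finite time $t_n$ with $z=b$, that the starred swing ends with $z^*=b^*$, and that the following hold.

- **(a)** $b\ge b^*>0$, and $w\ge w^*$ at every voltage of the starred swing.
- **(b)** If $x(t_n)\le\xi<0$, then $b-\xi\ge\rho(\xi)$.
- **(c)** Either $x(t_n)\le d(t_n)$, or $\xi=x(t_n)>d(t_n)$ satisfies
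$$
b-\xi\ge\max\Big\{\rho(\xi),\sqrt{b^{*2}+\xi^2}\Big\}.
$$

Claim (c) measures the cost of carrying a favorable reference into the next swing.

Steps 1–3 treat swings that start at $z=-a$ and $z^*=-a^*$, with $a\ge a^*>0$. By induction, this includes every $n\ge2$. In these swings $x^*\le0$. We put $t_0=0$ and $D=(w^2-w^{*2})/2$.

*Step 1: A stored reference gives no advantage.* We find a time $\sigma_0$ with $x(\sigma_0)\ge d(\sigma_0)$ and $d(\sigma_0)<0$, up to which $w\ge w^*$ at common voltages. If $x(t_{n-1})\ge d(t_{n-1})$, take $\sigma_0=t_{n-1}$. This always applies for $n=1$.

Otherwise, $\xi=x(t_{n-1})<d(t_{n-1})<0$. The reflection of (c) for the previous swing gives

$$
a+\xi\ge\max\Big\{\rho(\xi),\sqrt{a^{*2}+\xi^2}\Big\}. \tag{13}
$$

In particular, $z<\xi<d$ initially. Let $\sigma_0$ be the first time at which $z=\xi$ or $d=\xi$. Until then, (2) gives $x\ge\xi>z$. Thus $w$ is positive and increasing, $\sigma_0$ is finite, and $Q_\xi\ge(a+\xi)^2$ by (10).

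If $z(\sigma_0)=\xi$, then (13) gives $w(\sigma_0)\ge\rho(\xi)$, and (5) gives $d(\sigma_0)\le\xi$. In either case, therefore, $d(\sigma_0)=\xi\le x(\sigma_0)$.

Suppose that the trajectory reaches $z=-a^*$ before $\sigma_0$. At that voltage, (13) gives

$$
w^2\ge a^{*2}+\xi^2-(a^*+\xi)^2=2|\xi|a^*,
$$

so $D\ge|\xi|a^*$. While $D\ge0$, equation (9) gives $dD/dz\ge\xi-x^*\ge-|\xi|$. Hence $D\ge|\xi||z|>0$ at all common voltages up to $\sigma_0$.

*Step 2: The approach to the droop voltage.* Let $\sigma\ge\sigma_0$ be the first time at which $z(t)\ge\min_{[\sigma_0,t]}d$. Before $\sigma$, (2) gives $x>z$. Thus $w$ is positive and increasing, $\sigma$ is finite, and $d$ is decreasing. It follows that $x\ge d$ on $[\sigma_0,\sigma]$.

Since $x^*\le d^*$, equation (5) gives $x-x^*\ge-k(w-w^*)$ at equal voltages. Lemma 1 therefore extends $w\ge w^*$ up to $\sigma$. If $z(\sigma_0)<-a^*$, the comparison starts at $-a^*$, where $w^*=0$.

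Set $p=-a$. The starred trajectory follows $x^*=d^*$ until $z^*\ge d^*$, and then follows a hold arc $H_p(c^*)$ with $c^*<0$. We claim that

$$
d(\sigma)\le c^*. \tag{14}
$$

If $n=1$ and $z(0)\ge d(0)$, both sides equal $d(0)$. In all other cases, $z(\sigma)=d(\sigma)$ and the starred hold arc starts at $z^*=c^*$. If (14) failed, the given trajectory would pass $z=c^*$ before $\sigma$ with $w\ge w^*$. Then $d\le d^*=z$ there. This contradicts $z<d$ before $\sigma$.

*Step 3: The rest of the swing.* For $t\ge\sigma$ in the swing, put $c=c(t)=\min_{[\sigma,t]}d\le c^*$. By (2), $x\ge c$ on $[\sigma,t]$.

At a time when this minimum is attained, $y=-c/k$ and $z\ge\max\{p,c\}$. Along $H_p(c)$ we have $y\le-c/k$. The trajectory is therefore either beyond the end of this arc or at least as fast as the arc at the same voltage. By Lemma 1, this remains true up to time $t$.

Let $c_n$ be the minimum of $d$ over the whole swing from $\sigma$ onward. It is attained even if the swing is infinite, since $d\to0$. The comparison shows that the swing gets at least as far as $S_p(c_n)>0$. Because $z\to0$, the swing ends in finite time. Lemma 2 gives

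$$
b\ge S_p(c_n)\ge S_p(c(t))\ge S_p(c^*)=b^*>0. \tag{15}
$$

The lemma applies because these levels lie between zero and a value of $d$ allowed by the current limit. In the reflected case, (15) also shows that none of these arcs collapses.

We next compare the starred swing with $H_p(c(t))$. We have $x^*\ge c^*\ge c(t)$. If the starred swing were strictly faster at a common voltage, Lemma 1 would make it strictly faster at $b^*$. This is impossible, since $w^*=0$ there. The hold arc thus lies between the two trajectories, which completes (a).

For (b), note that $x(t_n)\ge c_n$. If $c_n\le\xi<0$, then (15) and Lemma 2 give $b\ge S_p(\xi)\ge\xi+\rho(\xi)$.

*Step 4: A first swing with $z(0)\ge0$.* Here $d\le kh(z)\le z$ and $x(0)\le z(0)$. By (2), $x\le z$ throughout the swing, so $d$ is nondecreasing. Hence

$$
x\ge c:=\min\{x(0),d(0)\},
$$

while the alternating law holds $x^*=c$. The swing ends because $z\to0$, and Lemma 1 gives (a).

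Claim (b) is vacuous if $c\ge0$. If $c<0$, then $c=d(0)$. Comparison with $H_c(c)$, as in Step 3, gives $b\ge S_c(c)$ and hence (b).

*Step 5: Proof of (c).* Suppose $\xi=x(t_n)>d(t_n)=kh(b)>0$. Throughout the swing, $d\le kh(b)<\xi$. By (2), we must have $x\ge\xi$ on all of $[t_{n-1},t_n]$. This is impossible for $n=1$, because $x(0)\le\max\{0,d(0)\}<\xi$.

For $n\ge2$, the reflection of (b) for the previous swing gives $a+\xi\ge\rho(\xi)$. By (10), $Q_\xi$ is nondecreasing, so $|b-\xi|\ge a+\xi$. Since $b>-a$, it follows that $b-\xi\ge a+\xi\ge\rho(\xi)$.

By (a), (9), and $x^*\le0$, we also have $dD/dz\ge\xi$ on $[-a^*,b^*]$. Thus $w^2\ge2\xi b^*$ at $z=b^*$, and

$$
(b-\xi)^2\ge2\xi b^*+(b^*-\xi)^2=b^{*2}+\xi^2.
$$

This proves (c). By (c) and (8), both $x(t_n)$ and $d(t_n)$ are less than $b$. A falling swing therefore starts immediately, and the induction continues.

*Step 6: Recovery.* On a rising swing, (a) gives

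$$
y(t_n)=-h(b)\le y^*(z)\le y(z).
$$

Together with (a) and its reflection, this proves all the range comparisons. In particular, the alternating law respects the current limit.

The maxima of $|z|$ and $|w|$ on the $n$th swing tend to zero. If $t_n\to\infty$, this follows from recovery. Otherwise it follows from continuity, since $w(t_n)=0$ and $z(t_n)$ alternates in sign. By (a), $z^*$ and $w^*$ tend to zero, and hence so do $y^*$ and $x^*$.

It remains to show that the starred swings do not accumulate in finite time. Each one after the first contains a hold arc on which $q=(z^*-x^*)/w^*$ goes from $0$ to $+\infty$. There $\dot q=1-\gamma q+q^2\le1+q^2$, so the arc lasts at least $\pi/2$. ∎

By part 2), the law remains optimal if we add voltage limits, a reverse-current limit, or a limit on $|\dot v|$ to the definition of recovery.

### C. Proposed Stability Criterion

We now compute one swing of the alternating law for the linearized load $h(z)=\gamma_0z$. Start from a reset at $(y,z)=(\gamma_0,-1)$. Put $\mu=(\gamma_0-k)/2$ and $\beta=(\gamma_0+k)/2$.

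During the zero-inertia phase, the state matrix of $(y,z)$ is $\mu I+N$, where

$$
N=\begin{bmatrix}-\beta&-1\\1&\beta\end{bmatrix},\qquad N^2=(\beta^2-1)I.
$$

The line $z=-ky$ is first reached at time $T(\beta)$. Since $e^{NT(\beta)}=\beta I+N$, the state is then $e^{\mu T(\beta)}(1,-k)$. The following hold arc travels $E(\gamma_0)$ times its initial speed. The swing therefore ends at $z=\kappa$, where

$$
\boxed{\ \kappa=\exp\!\Big[\frac{\gamma_0-k}2\,T\Big(\frac{\gamma_0+k}2\Big)\Big]\,\big[(1-g)E(\gamma_0)-k\big]\ } \tag{16}
$$

with $k=K\sqrt{C/L}$ and $\gamma_0=\sqrt{L/C}/R_e$. We have $\kappa=\infty$ if $\gamma_0\ge2$. We always have $\kappa>-1$, because the swing rises.

**Theorem 2 (Proposed Stability Criterion).** *For every $0<P<V_n^2/(4K)$, the equation $\kappa=1$ has exactly one solution $C=C_{\rm ad}$, and $L/(4R_e^2)<C_{\rm ad}<L/K^2$.*

1. *If $C>C_{\rm ad}$, the alternating law makes the operating point locally exponentially stable.*
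2. *If $C<C_{\rm ad}$, no admissible law makes it locally asymptotically stable. More strongly, (7) holds for some $I_{\max}>I_e$, and for every such limit, no admissible trajectory recovers from any disturbance state.*

*Proof.* We first show that $\kappa$ is strictly decreasing in $k$, for fixed $g$, wherever it is finite. During the zero-inertia phase, $\eta=ky$ satisfies

$$
\frac{dz}{d\eta}=\frac{\eta+gz}{k^2(-\eta-z)},\qquad z=-1\ \text{ at }\ \eta=g.
$$

The right side is nonnegative and nonincreasing in $k$. A larger $k$ therefore gives at least as large an $\eta$ at each voltage, and at least as large a peak value. Thus the reference $x(z)$ is pointwise nonincreasing in $k$ over the whole swing.

Compare the swings for $k_1<k_2$. In place of (9) we obtain

$$
\frac{dD}{dz}\ge\frac g{k_1}(w_1-w_2)+\Big(\frac g{k_1}-\frac g{k_2}\Big)w_2.
$$

Hence $D>0$ after the start, and $\kappa(k_1)>\kappa(k_2)$.

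By (16), $\kappa\to\infty$ as $k\downarrow g/2$. Also, $\kappa>0$ if and only if $kJ(\gamma_0)<1$. Since $J\ge J(0)=1$, we have $\kappa\le0$ for $k\ge1$. This proves the existence and uniqueness of $C_{\rm ad}$, and its bounds.

1\) Here $\gamma_0<2$ and $|\kappa|<1$. Choose a neighborhood of the origin in which $\gamma\le\gamma_1<2$. During any swing, (3) gives $\dot x/w\le0$. Therefore $q=(z-x)/w$ satisfies

$$
\dot q\ge1-\gamma q+q^2\ge(1-\gamma_1/2)(1+q^2).
$$

A swing in this neighborhood lasts at most $\pi/(1-\gamma_1/2)$. Over this time, (2) and Gronwall's inequality bound the state by a constant times its initial norm. Every sufficiently small initial state thus stays in the neighborhood and reaches a small reset state.

Let $z_n$ be the voltages at successive resets. After scaling the state by $|z_n|$, the load function converges in $C^1$ on bounded sets to $\gamma_0z$ as $z_n\to0$. Both transitions of the linear swing, at $z=d$ and at $w=0$, are transversal. Hence

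$$
z_{n+1}=-\kappa z_n+o(|z_n|). \tag{17}
$$

The reset voltages decay geometrically. Each swing after the first lasts at least $\pi/2$, as in Step 6 above, and at most the bound just found. Exponential stability follows.

2\) Here $\kappa>1$, so $kJ(\gamma_0)<1$. By continuity, (7) holds when $I_{\max}$ is close enough to $I_e$. Fix any limit satisfying (7), and suppose that some admissible trajectory recovers from a disturbance state.

By Theorem 1 and its proof, the alternating law then has nonzero reset voltages $z_n\to0$ of alternating sign. If $\gamma_0<2$, this contradicts (17). If $\gamma_0\ge2$, it contradicts the collapse of all falling hold arcs shown in Lemma 2.

A locally asymptotically stabilizing law would recover from all sufficiently small disturbance states. No such law can therefore exist. ∎

### D. Impact of Adaptive Virtual Inertia

**Baseline**: Plain droop control and the best constant inertia have the thresholds [1]

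$$
C_{\rm base}=\frac L{KR_e},\qquad C_{\rm opt}=\frac{1+\sqrt{1-g}}2\,C_{\rm base}.
$$

With $r=C/C_{\rm base}$, we have $k=\sqrt{gr}$ and $\gamma_0=\sqrt{g/r}$. Thus $C_{\rm ad}/C_{\rm base}$ depends only on $g$.

**Light Load**: For fixed $r$ and $g\to0$, equation (16) gives

$$
\kappa=1+\frac\pi2\gamma_0-\Big(1+\frac\pi4\Big)k+O(g).
$$

The leading correction changes sign at $r=2\pi/(\pi+4)$. By monotonicity, $C_{\rm ad}/C_{\rm base}\to2\pi/(\pi+4)\approx0.880$. The saving from constant inertia vanishes in this limit, while the saving from adaptation does not.

**Power Transfer Limit**: For fixed $r>1/4$ and $g\to1$, the last bracket in (16) tends to $-\sqrt r$. Hence $\kappa<1$ for $g$ near $1$. Theorem 2 also gives $C_{\rm ad}/C_{\rm base}>g/4$. Therefore $C_{\rm ad}/C_{\rm base}\to1/4$, half the value for the best constant inertia.

**Finite Bandwidth**: Zero and infinite inertia are idealizations, but the limits do not depend on them.

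**Proposition 3.** *Let $C>C_{\rm ad}$. There is a sampled state feedback, with $\omega_f$ confined to a compact subset of $(0,\infty)$, that locally exponentially stabilizes (1). Moreover, if the alternating law recovers from a state with $\sup i<I_{\max}$, then so does some bandwidth schedule with values in a compact subset of $(0,\infty)$.*

*Proof.* Take a unit initial state of the linearized model. The alternating law reduces its norm below $1/4$ using finitely many droop intervals, hold intervals, and jumps of $x$.

Replace the droop intervals by $\omega_f=M$ and the hold intervals by $\omega_f=1/M$. Replace each jump by an interval of length $M^{-1/2}$ with $\omega_f=M$. Variation of constants in the filter equation and Gronwall's inequality show, interval by interval, that $(y,z)$ converges uniformly as $M\to\infty$. The final value of $x$ also converges. A finite $M$ therefore gives a final norm below $1/2$.

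The same schedule works for nearby unit states, so finitely many schedules cover the unit sphere. For sufficiently small states of the nonlinear model, the corresponding schedule reduces the norm by a factor of at most $3/4$. Choosing a new schedule whenever the previous one ends gives exponential stability.

For the second claim, approximate the nonlinear alternating trajectory in the same way until it is close to the operating point. Then apply the local feedback. ∎

## IV. Proposed Design Guideline

*Step 1*: Determine $V_n$, $K$, $L$, and the range of CPL powers.

*Step 2*: Solve $\kappa=1$ over this range. Bisection applies because $\kappa$ is monotone in $C$. Choose $C$ above the largest $C_{\rm ad}$, with a margin. The largest power need not be the worst case: $K^2C_{\rm ad}/L$ is about $0.38$ at $g=0.9$, but tends to $0.25$ as $g\to1$.

*Step 3*: Check (7) for the converter's current limit at each power of interest.

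*Step 4*: If (7) holds, test the alternating law once for each required disturbance state. If it fails to recover, or violates a limit on $v$, $i$, or $|\dot v|$, then every inertia law fails that specification. The hardware, the droop gain, or the control structure must change.

*Step 5*: If all tests pass, implement (3) or a finite-bandwidth approximation. The margin from Step 2 should allow for inner-loop dynamics and measurement noise, which (1) omits.

## V. Numerical Example

Table I lists thresholds obtained by evaluating the formulas above. No hardware tests were performed.

**Table I. Capacitance thresholds relative to plain droop control**

| $g=K/R_e$ | $\to0$ | 0.05 | 0.20 | 0.559 | 0.90 | $\to1$ |
|---|---|---|---|---|---|---|
| Best constant inertia | 1 | 0.987 | 0.947 | 0.832 | 0.658 | 0.5 |
| Best adaptive inertia | 0.880 | 0.821 | 0.745 | 0.598 | 0.423 | 0.25 |

The test system of [1] has $V_n=200$ V, $K=0.2\ \Omega$, $L=1$ mH, and $P=46$ kW. Thus $g\approx0.559$ and $I_e\approx359$ A. Plain droop control needs about $14.0$ mF, and the best constant inertia needs $11.6$ mF. Equation (16) gives $C_{\rm ad}\approx8.35$ mF. Between the last two values, every constant inertia is unstable, while the alternating law is locally exponentially stable.

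For the capacitance $C=14$ mF used in [1], take $I_{\max}=450$ A. Then $U=110$ V and $kJ(\bar\gamma)\approx0.977$, so (7) holds. Under this current limit, the ROA of the alternating law contains the ROA of every other inertia design for that system.

## VI. Conclusion

For a single DC bus with a CPL and a fixed droop gain, adaptive virtual inertia has an exact capacitance threshold, given by $\kappa=1$ in (16). Above it, a parameter-free alternating law stabilizes the operating point. Below it, no inertia law does. Under condition (7), the same law recovers from every disturbance state from which any inertia law can recover. It does so with the smallest voltage range, current range, and peak rate of change of the bus voltage.

We have not determined the best constant bandwidth for large disturbances, or the largest ROA when (7) fails. Laws that also vary the droop gain, and grids in which several converters adapt independently, are outside the present results.
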